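# Persistent excitation by feedback alone in data-driven predictive control under parametric uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive data-driven controllers infer the current plant from a rolling window of state and input samples, and identification requires this window to have full rank. When no probing signal is injected, the rank must be produced by the same feedback that drives the state to zero.

We ask when a feedback can do so from every nonzero state, and how long the window must be, for noise-free controllable plants with $n$ states and $m$ inputs. A continuous homogeneous feedback with this property exists if and only if $n$ is even, and $2n+m-1$ samples then suffice. No controller that is odd and continuous in the initial state can use fewer when $\binom{2n+m-2}{n-1}$ is odd, or fewer than $2n-6\log_2 n$ in general. In odd dimension, or below these lengths, a recent adaptive predictive controller has optimal trajectories that violate its excitation hypothesis even with constant parameters.

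Giving up homogeneity removes the parity obstruction. Take a $d$-dimensional polytope of plants, and finitely many gains with nonsingular closed loops and a common quadratic Lyapunov function. We construct a small gain modulation, periodic in the logarithm of that function, that preserves robust stability and makes every constant-parameter window of $2n+m+d$ samples uniformly exciting. For a single plant with distinct nonzero closed-loop poles, $2n+m$ is within two samples of the shortest window whose excitation can be proportional to the size of the perturbation.

## I. Introduction

Many direct data-driven designs rest on one condition: the matrix of recorded states and inputs must have full row rank [2], [3]. For exact data this is informativity for identification [4].

For inputs fixed in advance, the condition is well understood. Persistent excitation of order $n+1$, which takes at least $(m+1)n+m$ samples, guarantees it [2], and is necessary if all controllable plants and initial states are to be covered [5]. The initial states at which weaker inputs fail are studied in [6], minimal experiments from the zero state in [7], and singular-value bounds in [8]. When inputs are selected online through rank tests, $n+m$ samples are enough [9]. The authors of [10] keep a rolling window exciting during regulation by adding a probing term, chosen by a rank test on the stored inputs.

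It is classical that switching or nonlinear regulators can make closed-loop experiments informative [11], [12]. Closest to our constructive result is [13], where generic switching among finitely many linear controllers is shown to make the parameters of an uncertain plant identifiable.

Recently, Sanchez, Fele and Limon [1] extended the robust predictive controller of [14] by combining offline data from the vertices of a polytope with an online window. Their controller has no probing signal and no switching schedule. Its analysis assumes that the window always identifies a single plant, a hypothesis that the authors describe as restrictive and back up with a fallback. While the plant is constant and identified, the control law is a static state feedback. Its nonlinearity is then the only possible source of excitation.

Here, we ask whether a static feedback can keep its own window exciting. Near the origin the law of [1] is homogeneous, and we show that for continuous laws of this kind the parity of $n$ decides the question. We then construct a nonhomogeneous law that works in every dimension, and compare its window length with lower bounds.

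In contrast to [9], [10] and [13], our exciting term uses neither stored data nor a clock. Unlike [9] and [10], it does use a robust certificate obtained offline. Its window is shorter than $(m+1)n+m$ whenever $d<(m-1)n$, and it comes with a singular-value bound. To our knowledge, the parity law and the lower bounds for closed-loop windows are new. The tools are not: we use topological theorems from [15]–[17] and dimension counts in the manner of [18], [19]. Scheduling a gain on nested ellipsoids goes back at least to [20].

*Paper organization:* Section II states the problem. Section III derives the obstructions, and Section IV proves two genericity lemmas. These lead to the main results in Section V. Section VI treats the benchmark of [1], and Section VII concludes.

## II. Preliminaries

As in [1], the plant is

$$x_{k+1}=A_kx_k+B_ku_k,\qquad (A_k,B_k)\in\Omega:=\mathit{Co}(\mathcal V),\tag{1}$$

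with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $n_v$ vertices. We set $d:=\dim\Omega\le n_v-1$. The constraint sets $\mathcal X$ and $\mathcal U$ contain the origin in their interiors. We write $|x|_P^2=x^\top Px$ and $\sigma(Z)=\min_{|p|=1}|Z^\top p|$.

Each vertex has a dataset $(X^v_+,X^v_-,U^v_-)$, whose consistent systems are $\Sigma^v=\{(A,B):X^v_+=AX^v_-+BU^v_-\}$. The set $\mathcal K_{\mathcal D}$ consists of the pairs $(K,P)$ with $P\succ0$ and

$$P-(A+BK)^\top P(A+BK)\succ0\tag{2}$$

on every $\Sigma^v$. By convexity, (2) then holds on $\Omega$.

**Assumption 1.** The set $\mathcal K_{\mathcal D}$ is nonempty, every $\left[\begin{smallmatrix}X^v_-\\U^v_-\end{smallmatrix}\right]$ has rank $n+m$, and every pair in $\Omega$ is controllable.

*Remark 1.* The question essentially forces the last two conditions. By (2), $A+BK$ is bounded on the affine space $\Sigma^v$, so $\operatorname{im}\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]\subseteq\operatorname{im}\left[\begin{smallmatrix}X^v_-\\U^v_-\end{smallmatrix}\right]$. Certified gains thus never produce a window of higher rank than a vertex dataset. Also, an uncontrollable plant with $B\ne0$ has nonzero states whose trajectories stay in a proper subspace.

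### A. Self-exciting feedback

Let $\Sigma^o_k$ be the set of systems consistent with the latest $T$ transitions. For a constant plant $(A,B)$ and a closed-loop trajectory from $x_0=x$, put

$$Z_T(x):=\begin{bmatrix}x_0&\cdots&x_{T-1}\\u_0&\cdots&u_{T-1}\end{bmatrix}.$$

Then $\Sigma^o_T=\{(A,B)\}$ exactly when $Z_T(x)$ has rank $n+m$. The *excitation hypothesis* [1, Assumption 2] requires this rank of every window.

**Definition 1.** A feedback $u=\kappa(x)$ is *$T$-exciting* for $(A,B)$ if $Z_T(x)$ has rank $n+m$ for all $x\ne0$. Its *margin* is $\mu_T:=\inf_{x\ne0}\sigma(Z_T(x))/|x|$.

We call $\kappa$ *homogeneous* if $\kappa(tx)=t\kappa(x)$ for all real $t$. We call it an *$\epsilon$-perturbation of $K$* if $\kappa(x)=Kx+g(x)$, where $g(0)=0$ and $g$ is $\epsilon$-Lipschitz.

One identity is used repeatedly. Given $K$, let $F=A+BK$ and $v_k=u_k-Kx_k$. For $(\xi,\eta)\in\mathbb R^n\times\mathbb R^m$,

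$$\xi^\top x_k+\eta^\top v_k=\xi^\top F^kx_0+y_k(\xi,\eta,v),\qquad y_k:=\sum_{j=0}^kh_{k-j}v_j,\tag{3}$$

where $h_0=\eta^\top$ and $h_l=\xi^\top F^{l-1}B$ for $l\ge1$. The left side is entry $k$ of $Z_T^\top p$ for $p=(\xi-K^\top\eta,\eta)$, and the norms of $p$ and $(\xi,\eta)$ are equivalent. If $(A,B)$ is controllable and $(\xi,\eta)\ne0$, there is a least index $r$ with $h_r\ne0$, and $r\le n$.

## III. Obstructions to self-excitation

We begin with an obstruction that no window length overcomes.

**Lemma 1.** Let $\kappa$ be continuous and homogeneous. Suppose that either

- *a)* $n$ is odd, or
- *b)* $A+BK$ has a simple real eigenvalue and $|\kappa(x)-Kx|\le\epsilon|x|$, with $\epsilon$ below a positive threshold depending only on $A,B,K$.

Then there is $x\ne0$ such that $Z_T(x)$ has rank one for every $T$.

*Proof.* Let $f(x)=Ax+B\kappa(x)$. It suffices to find $x\ne0$ with $f(x)\in\mathbb Rx$, since every column of $Z_T(x)$ is then a multiple of the first.

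*a)* The tangent field $f(x)-(x^\top f(x))x$ on the unit sphere $S^{n-1}$ has a zero by the hairy ball theorem. The case $n=1$ is trivial.

*b)* Let $Fe=\lambda e$ be the simple eigenpair, $E=\operatorname{im}(F-\lambda I)$ and $g(x)=\kappa(x)-Kx$. Then $e\notin E$, and $J(\zeta,t)=(F-\lambda I)\zeta-te$ is an isomorphism $E\times\mathbb R\to\mathbb R^n$. The equation $f(e+\zeta)=(\lambda+t)(e+\zeta)$ reads

$$(\zeta,t)=J^{-1}\big(t\zeta-Bg(e+\zeta)\big).$$

On a ball of radius $\varrho\le1$ the right side is $O(\varrho^2+\epsilon)$. Taking first $\varrho$ and then $\epsilon$ small, Brouwer's theorem gives a solution. ∎

The second obstruction uses only sign symmetry. Let $\tau(n,m)$ be the least $T$ for which a continuous odd map $Z:S^{n-1}\to\mathbb R^{(n+m)\times T}$ can have full row rank everywhere. Any controller whose inputs are odd and continuous in $x_0$ needs $T\ge\tau(n,m)$ to reach full rank from every nonzero state. This holds even if it has memory and a clock.

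**Lemma 2.** If $\binom{2n+m-2}{n-1}$ is odd, then $\tau(n,m)\ge2n+m-1$. In all cases, $\tau(n,m)\ge2n-6\log_2n$.

*Proof.* Take such a map $Z$. Necessarily $T\ge n+m$, which settles $n=1$. Let $n\ge2$. The map $(x,p)\mapsto Z(x)^\top p$ on $S^{n-1}\times S^{n+m-1}$ has no zero and is odd in each argument. It therefore induces

$$\mathbb{RP}^{n-1}\times\mathbb{RP}^{n+m-1}\to\mathbb{RP}^{T-1}.\tag{4}$$

We follow Hopf [15]. In mod 2 cohomology, the generator pulls back to $a+b\in\mathbb F_2[a,b]/(a^n,b^{n+m})$, so $(a+b)^T=0$. If $T\le2n+m-2$, then

$$0=(a+b)^{2n+m-2}=\tbinom{2n+m-2}{n-1}a^{n-1}b^{n+m-1},$$

and the binomial coefficient is even.

For the second claim we use two published theorems.

- If $q>l$ and a map $\mathbb{RP}^l\times\mathbb{RP}^l\to\mathbb{RP}^q$ pulls the generator back to $a+b$, then $\mathbb{RP}^l$ immerses in $\mathbb R^q$ [16].
- For $k\ge1$, $\mathbb{RP}^{2(k+\alpha(k)-1)}$ does not immerse in $\mathbb R^{4k-2\alpha(k)}$, where $\alpha(k)$ counts the binary ones of $k$ [17].

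Restricting (4), the first theorem shows that $\mathbb{RP}^{n-1}$ immerses in $\mathbb R^{T-1}$. Put $\ell=\lfloor\log_2n\rfloor$ and $k=\lceil n/2\rceil-\ell$. If $k\le0$ the claim is trivial. Otherwise $\alpha(k)\le\ell$, so $2(k+\alpha(k)-1)\le n-1$. The second theorem gives $T-1>4k-2\alpha(k)\ge2n-6\ell$. ∎

By Lucas' theorem, the binomial coefficient is odd whenever $n+m-1$ is a power of two.

For small perturbations of a gain, a quantitative bound holds in every dimension and needs no symmetry.

**Lemma 3.** Let $F=A+BK$ have distinct eigenvalues. Put $s=1$ if one of them is real, and $s=2$ otherwise. For each $T$ there is $C$ such that, for all small $\epsilon$, every $\epsilon$-perturbation of $K$ satisfies $\mu_T\le C\epsilon$. If $T<2n+m-s$, it satisfies $\mu_T\le C\epsilon^{3/2}$.

*Proof.* The first bound follows from (3) with $\xi=0$. Since $\mu_T$ is nondecreasing in $T$, for the second we may take $T=2n+m-s-1\ge n$.

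Let $(\lambda_i,e_i)$ be the eigenpairs, chosen closed under conjugation and ordered so that the first $s$ are also closed under conjugation. Then $e=e_1+\dots+e_s$ is real. Let $\bar v=O(\epsilon)$ be the sequence $v$ generated from $x_0=e$.

The real sequences $\big(\sum_ic_i\lambda_i^k\big)_{k<T}$ form a subspace of $\mathbb R^T$ of codimension $n+m-s-1$. The real pairs $(\xi,\eta)$ with $\xi^\top e_i=0$ for $i\le s$ form a space of dimension $n+m-s$. Hence one such pair, of unit norm, satisfies

$$y_k(\xi,\eta,\bar v)=\sum_{i=1}^nc_i\lambda_i^k,\qquad0\le k<T.$$

Inverting a Vandermonde matrix gives $c_i=O(\epsilon)$. Define $\xi'$ and $x$ by

$$\xi'^\top e_i=\begin{cases}-c_i,&i\le s,\\ \xi^\top e_i,&i>s\text{ and }|\xi^\top e_i|\ge\sqrt\epsilon,\\ \sqrt\epsilon,&\text{otherwise,}\end{cases}\qquad x=e-\sum_{i>s}\frac{c_i}{\xi'^\top e_i}\,e_i .$$

Both are real by conjugate symmetry, and both $\xi'-\xi$ and $x-e$ are $O(\sqrt\epsilon)$. By construction, $\xi'^\top F^kx=-\sum_ic_i\lambda_i^k$.

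Since $g$ is $\epsilon$-Lipschitz, the sequence $v$ generated from $x$ satisfies $v-\bar v=O(\epsilon^{3/2})$. Along that trajectory, (3) gives

$$\xi'^\top x_k+\eta^\top v_k=y_k(\xi',\eta,v)-y_k(\xi,\eta,\bar v)=O(\epsilon^{3/2}).$$

As $|x|$ and $|(\xi',\eta)|$ are bounded away from zero, the claim follows. ∎

### A. Application to the adaptive predictive controller

Let $Q,R\succ0$, and suppose the window identifies $(A,B)\in\Omega$. Let $\mathcal F$ be the set of $(K,P)\in\mathcal K_{\mathcal D}$ with

$$P-(A+BK)^\top P(A+BK)\succeq Q+K^\top RK.\tag{5}$$

Scaling up $P$ shows that $\mathcal F\ne\emptyset$. The controller of [1] minimizes $|x|_P^2$ over $\mathcal F$, subject to the state and input constraints on $\{y:|y|_P\le|x|_P\}$.

By (5), $P\succeq Q+K^\top RK$, so these constraints hold automatically once $|x|_P$ is below a fixed level. Near the origin the program is therefore

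$$V^*(x)=\inf_{(K,P)\in\mathcal F}|x|_P^2.$$

Because (2) is strict, the infimum need not be attained. We call $u$ an *optimal input*, written $u\in U(x)$, if it is a limit of $K_jx$ along a minimizing sequence.

**Theorem 1.** Let Assumption 1 hold and let the plant $(A,B)\in\Omega$ be constant. Suppose that $n$ is odd, or that $T<\tau(n,m)$. Then there are arbitrarily small $x_0\ne0$ and optimal inputs $u_k\in U(x_k)$, $0\le k<T$, whose window is rank deficient. For odd $n$, its rank is one.

*Proof.* We first show that $U$ has convex values and closed graph. By Schur complements, $\mathcal F$ is convex in the variables $(Y,M)=(P^{-1},KP^{-1})$.

Take $(K_i,P_i)\in\mathcal F$, states $x^i$ and convex weights $t_i$, $i=1,2$. Let $(K,P)$ correspond to $\sum t_i(Y_i,M_i)$, and put $x=\sum t_ix^i$ and $w_i=x^i-Y_iPx$. Expanding,

$$\sum t_iK_iw_i=\sum t_iK_ix^i-Kx,\qquad\sum t_i|w_i|^2_{P_i}=\sum t_i|x^i|_{P_i}^2-|x|_P^2 .$$

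Since $K_i^\top RK_i\preceq P_i$, it follows that

$$\Big|Kx-\sum t_iK_ix^i\Big|_R^2+|x|_P^2\le\sum t_i|x^i|^2_{P_i}.\tag{6}$$

Thus $V^*$ is convex, like the composite quadratic functions of [21], and hence continuous. Applying (6) to two minimizing sequences at the same state shows that $U(x)$ is convex.

Now let $x^j\to x$ and $u^j\to u$ with $u^j\in U(x^j)$. Choose $(K_j,P_j)\in\mathcal F$ with $K_jx^j\to u$ and $|x^j|^2_{P_j}\to V^*(x)$. Write $x=(1-t_j)x^j+t_jy^j$ with $t_j=|x-x^j|+1/j$, so that $y^j$ is bounded. Apply (6) with $(K_j,P_j)$ at $x^j$ and a fixed pair at $y^j$. The right side tends to $V^*(x)$, so the combined pairs are minimizing at $x$ and their inputs tend to $u$. Hence $u\in U(x)$.

The bound $|Kx|_R\le|x|_P$ makes $U$ nonempty and locally bounded, so $U$ is upper semicontinuous. Also $U(tx)=tU(x)$ for all real $t$.

Cellina's theorem [22, §1.12] states that an upper semicontinuous map with nonempty convex values has continuous approximate selections. It provides continuous maps $\psi_j$ on $S^{n-1}$ whose graphs lie within $1/j$ of that of $U$. Set $\kappa_j(0)=0$ and

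$$\kappa_j(x)=\tfrac12|x|\big(\psi_j(x/|x|)-\psi_j(-x/|x|)\big).$$

These feedbacks are continuous and homogeneous. By the properties of $U$, whenever $x^j\to x$ the sequence $\kappa_j(x^j)$ is bounded and its limit points lie in $U(x)$.

By Lemma 1 or the definition of $\tau$, each $\kappa_j$ has a unit initial state whose window has the stated rank defect. A subsequence of these finite trajectories converges to one with $u_k\in U(x_k)$, and the rank cannot increase in the limit. Finally, scale this trajectory into any given neighbourhood of the origin. ∎

Along these trajectories the excitation hypothesis fails by time $T$, although the parameters never move. If optimal inputs are unique, they are the closed-loop trajectories. Otherwise the theorem concerns one admissible choice of optimal inputs. It makes no claim about typical initial states.

## IV. Data informativity under gain modulation

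Let $\mathcal G$ be a finite-dimensional space of smooth maps $G:\mathbb R^n\setminus\{0\}\to\mathbb R^{m\times n}$, with $G(x)x$ read as zero at $x=0$. We say that $\mathcal G$ *interpolates* at $x_0,\dots,x_{T-1}$ if these points are nonzero and $G\mapsto(G(x_k))_{k<T}$ is onto. "Almost every" refers to Lebesgue measure on $\mathcal G$.

Both lemmas below use the following dimension count.

> **(D)** Let $H$ be a smooth submersion from an open subset of $\mathcal G\times\mathcal M$ to $\mathbb R^N$, where $\mathcal M$ is a manifold of dimension less than $N$. Then $H(G,\cdot)$ has no zero for almost every $G$.

Indeed, $H^{-1}(0)$ is a manifold of dimension less than $\dim\mathcal G$, so its projection to $\mathcal G$ is null.

**Lemma 4.** Let every pair in $\Omega$ be controllable, let $T\ge2n+m+d$, and fix gains $K_0,\dots,K_{T-1}$. Almost every $G\in\mathcal G$ has the following property. For every constant plant in $\Omega$ and every trajectory of $u_k=(K_k+G(x_k))x_k$ along which $\mathcal G$ interpolates, $Z_T$ has rank $n+m$.

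*Proof.* Put $H=Z_T(x_0)^\top p$. The plant ranges over the relative interior of a face of $\Omega$, while $x_0\ne0$ and $|p|=1$. This gives finitely many manifolds $\mathcal M$, of dimension at most $d+2n+m-1<T$. Interpolation is an open condition. By (D), it remains to show that $H$ is a submersion, which we do with the plant and $p$ fixed.

First, $(G,x_0)\mapsto(x_0,u_0,\dots,u_{T-1})$ is a submersion. A prescribed variation $(\dot x_0,\dot u)$ determines every $\dot x_k$ through the plant. It is realized by any $\dot G$ with

$$\dot G(x_k)x_k=\dot u_k-D_k\dot x_k,\qquad0\le k<T,$$

where $D_k$ is the Jacobian of $(K_k+G(x))x$ at $x_k$. Such a $\dot G$ exists by interpolation.

Second, the linear map $(x_0,u)\mapsto Z_T^\top p$ is onto. Use (3) with $K=0$. For $k<r$, entry $k$ is $\xi^\top A^kx_0$. The rows $\xi^\top A^k$, $k<r$, are independent: multiplying a relation $\sum_{k\le l}c_k\xi^\top A^k=0$, $l<r$, by $A^{r-1-l}B$ gives $c_lh_r=0$. So $x_0$ assigns these entries freely. For $k\ge r$, entry $k$ is $h_ru_{k-r}$ plus terms in $x_0$ and earlier inputs, so the remaining entries can be assigned in turn. ∎

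The next lemma attains the order $\epsilon$ allowed by Lemma 3. A matrix is *cyclic* if its minimal and characteristic polynomials agree. Such a matrix has finitely many invariant subspaces.

**Lemma 5.** Suppose that $G(\nu x)=G(x)$ for a fixed $\nu>1$ and all $G\in\mathcal G$. For every $(A,B)\in\Omega$, suppose that the pair is controllable, that $F=A+BK$ is cyclic, and that $\mathcal G$ interpolates at $x,Fx,\dots,F^{T-1}x$ for all $x\ne0$. Let $T\ge2n+m+d$.

Then, for almost every $G$, there are $c,\epsilon_0>0$ such that $u=(K+\epsilon G(x))x$ has $\mu_T\ge c\epsilon$ for all $0<\epsilon\le\epsilon_0$ and all plants in $\Omega$. If the invariance holds for every $\nu>0$, then $T\ge2n+m+d-1$ suffices.

*Proof.* Consider the semialgebraic set

$$\mathcal S=\{(A,B,x,\xi,\eta):\ (A,B)\in\Omega,\ x\ne0,\ |(\xi,\eta)|=1,\ \xi^\top F^kx=0\text{ for }0\le k<n\}.$$

For a fixed plant, $x$ lies in one of finitely many invariant subspaces and $\xi$ lies in its orthogonal complement. Each fibre over $\Omega$ thus has dimension at most $n+m-1$. Consequently [23], $\mathcal S$ is a finite union of manifolds of dimension at most $n+m+d-1<T-n$.

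Let $\sum_i\chi_iz^i$ be the monic characteristic polynomial of $F$. Define

$$(\Lambda v)_k=\sum_{i=0}^n\chi_i\,y_{k+i}(\xi,\eta,v),\qquad0\le k<T-n.$$

Entry $k$ equals $h_rv_{k+n-r}$ plus terms in earlier $v_j$, so $\Lambda$ maps onto $\mathbb R^{T-n}$. By interpolation, $G\mapsto\bar v:=(G(F^kx)F^kx)_{k<T}$ is also onto. By (D), almost every $G$ satisfies

$$\Lambda\bar v\ne0\quad\text{on all of }\mathcal S.\tag{7}$$

Fix such a $G$ and suppose the conclusion fails. Then there are $\epsilon_j\to0$, plants, initial states and unit pairs $(\xi,\eta)$ for which the left side of (3) is $o(\epsilon_j)$ for all $k<T$. The closed loop commutes with multiplication by $\nu$, so we may take $1\le|x_0|\le\nu$. Pass to a subsequence along which all these quantities converge.

Since $v=O(\epsilon_j)$, (3) shows that the limit lies in $\mathcal S$. Combining the identities (3) with the coefficients $\chi_i$ removes the terms $\xi^\top F^kx_0$, by Cayley–Hamilton. This leaves $\Lambda v=o(\epsilon_j)$. But $v/\epsilon_j\to\bar v$, so $\Lambda\bar v=0$ in the limit, contradicting (7).

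Under invariance for every $\nu>0$, normalize $|x_0|=1$ and add $|x|=1$ to the definition of $\mathcal S$. The bound on its dimension drops by one. ∎

## V. Self-exciting control for systems under polytopic uncertainty

We now build the controller. A robust Lyapunov function decreases along every trajectory, so its value can stand in for a clock.

Let $\mathcal K$ be a finite set of gains with $(K,P)\in\mathcal K_{\mathcal D}$ for a common $P$. An arbitrary adaptation rule selects $K_k\in\mathcal K$, for instance the gain of least predicted cost for the system in $\Sigma^o_k$. Choose $\gamma>0$ so that $\Xi=\{x:|x|_P^2\le\gamma\}$ satisfies $\Xi\subseteq\mathcal X$ and $K\Xi\subset\operatorname{int}\mathcal U$ for all $K\in\mathcal K$.

**Assumption 2.** The matrix $A+BK$ is nonsingular for all $(A,B)\in\Omega$ and $K\in\mathcal K$.

By compactness there are $0<a<b<1$ and $\bar\epsilon>0$ such that

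$$a|x|_P\le|(A+B(K+\Delta))x|_P\le b|x|_P,\qquad(K+\Delta)\Xi\subseteq\mathcal U,\tag{8}$$

for all these plants and gains and all $\|\Delta\|\le\bar\epsilon$. Set

$$T=2n+m+d,\qquad\varphi(x)=\frac{2\pi\log|x|_P}{T\log(1/a)}.$$

The proposed law is

$$u_k=(K_k+G(x_k))x_k,\qquad G(x)=G_0+\sum_{l=1}^{\lfloor T/2\rfloor}\big(G_l\cos l\varphi(x)+G_l'\sin l\varphi(x)\big).\tag{9}$$

The coefficient matrices are chosen once, offline. Drawing them from any density supported in $\sup_x\|G(x)\|\le\bar\epsilon$ meets the "almost every" conditions below with probability one.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\sup_x\|G(x)\|\le\bar\epsilon$.

- *i)* For every parameter sequence in $\Omega$ and every adaptation rule, $|x_k|_P\le b^k|x_0|_P$. If $x_0\in\Xi$, the constraints hold at all times.
- *ii)* For almost every such $G$ there is $c>0$ with the following property, whatever the adaptation rule. If $x_0\ne0$ and the plant equals $(A,B)$ at times $k-T,\dots,k-1$, then the window $Z$ of those samples satisfies $\sigma(Z)\ge c|x_{k-T}|>0$. In particular, $\Sigma^o_k=\{(A,B)\}$.
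- *iii)* Let $K\in\mathcal K$ make $A+BK$ cyclic on $\Omega$, as is automatic for $m=1$. For almost every $G$ there is $c>0$ such that $u=(K+\epsilon G(x))x$ has $\mu_T\ge c\epsilon$ on $\Omega$ for all small $\epsilon$.

*Proof.* *i)* This follows from (8) by induction.

*ii)* By (8), the states are nonzero and $\varphi$ strictly decreases along the trajectory. Its total decrease over $T$ consecutive states is at most $2\pi(T-1)/T$, so their phases are distinct modulo $2\pi$. Trigonometric polynomials of degree $\lfloor T/2\rfloor$ take arbitrary values at $T$ distinct points of the circle. Hence the space $\mathcal G$ in (9) interpolates along every window.

Apply Lemma 4 to each of the finitely many gain sequences of length $T$. Outside a null set of $G$, every constant-parameter window has full rank.

For each gain sequence, $\sigma(Z_T(x))/|x|$ is then positive and continuous in $(A,B,x)$. It is unchanged by $x\mapsto\nu x$ with $\nu=a^{-T}$. Its infimum is therefore a minimum over the compact set $\Omega\times\{1\le|x|\le\nu\}$, and is positive.

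*iii)* Interpolation along $x,Fx,\dots,F^{T-1}x$ is the case $G=0$ of the argument in *ii)*. Lemma 5 now applies. ∎

Thus the window identifies the plant after any $T$ steps with constant parameters, whatever the adaptation rule did in the meantime. For a single plant, the constructions can be compared with the obstructions of Section III.

**Theorem 3.** Let $(A,B)$ be controllable.

- *i)* A continuous homogeneous stabilizing feedback that is $T$-exciting for some $T$ exists if and only if $n$ is even. In that case there is one with $\mu_{2n+m-1}>0$.
- *ii)* If $n$ is even and $\binom{2n+m-2}{n-1}$ is odd, then $2n+m-1$ is exactly the shortest window at which a controller that is odd and continuous in $x_0$ can reach full rank from every nonzero state.
- *iii)* Let $F=A+BK$ be Schur with distinct nonzero eigenvalues, and let $s$ be as in Lemma 3. Let $T^*$ be the least $T$ such that, for some $c>0$ and all small $\epsilon$, an $\epsilon$-perturbation of $K$ has $\mu_T\ge c\epsilon$. Then
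$$2n+m-s\le T^*\le2n+m.$$
The upper bound is attained when $n=m=1$ and $F>0$.

*Proof.* *i)* Necessity is Lemma 1. Let $n$ be even and $T=2n+m-1$. Place the eigenvalues of $F$ at $\varrho_le^{\pm i\pi/T}$, with distinct $\varrho_1,\dots,\varrho_{n/2}\in(0,1)$. No power $F^j$ with $1\le j<T$ has a real eigenvalue. So for $x\ne0$, the points $x_k=F^kx$, $k<T$, are pairwise nonparallel.

Let $\mathcal G$ consist of the matrices with entries $q(z)/|z|^{2T-2}$, where $q$ is a homogeneous polynomial of degree $2T-2$. The polynomial

$$\prod_{j\ne k}\big(|z|^2|x_j|^2-(z^\top x_j)^2\big)$$

vanishes at every $x_j$ except $x_k$, so $\mathcal G$ interpolates. By Lemma 5 with $d=0$, some $G$ makes the margin of $(K+\epsilon G(x))x$ positive for all small $\epsilon$. This feedback is continuous and homogeneous. For small $\epsilon$, a quadratic Lyapunov function of $F$ shows that it is stabilizing.

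*ii)* Combine *i)* with Lemma 2.

*iii)* The lower bound is Lemma 3. For the upper bound, use Theorem 2 *iii)* with $\Omega=\{(A,B)\}$ and a Lyapunov matrix $P$ of $F$. The map $G(x)x$ is Lipschitz, since it is continuous at zero and its Jacobian is invariant under $x\mapsto\nu x$.

Finally, let $n=m=1$ and $F>0$, and write $\kappa(x)=\beta(x)x$. The function $\beta$ is bounded, and $x>0$ is invariant for small $\epsilon$. We have

$$\det Z_2=x_0x_1\big(\beta(x_1)-\beta(x_0)\big).$$

If $\mu_2>0$, then $\beta(x_1)-\beta(x_0)$ is bounded away from zero. Being continuous in $x_0>0$, it has constant sign. Then $\beta$ is unbounded along a trajectory, a contradiction. Hence $T^*=3$. ∎

*Remark 2.* We do not claim that the term $d$ in Theorem 2 is necessary. By the compactness argument in its proof, a positive margin persists under small changes of the plant. So $2n+m$ samples suffice for every small enough polytope around a given plant, of any dimension.

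### A. Relaxing Assumption 2

If some $A+BK$ is singular, the lower bound in (8) is lost, and the state may reach zero in finite time. The rank statement survives with a polynomial modulation. In (9), take

$$G(x)=\sum_{l=0}^{T-1}|x|_P^{2l}\,G_l,\qquad\sup_{x\in\Xi}\|G(x)\|\le\bar\epsilon .$$

The rest of (8) still holds, so Theorem 2 *i)* remains valid for $x_0\in\Xi$. Nonzero states of such a trajectory have distinct values of $|x|_P^2$, so this space interpolates at them. By Lemma 4, for almost every such $G$, every constant-parameter window of $2n+m+d$ nonzero states has full rank. The uniform margin is lost, because the gain modulation tends to a constant at the origin.

## VI. Numerical example

The angular positioning benchmark of [1], [14] is

$$x_{k+1}=\begin{bmatrix}1&0.1\\0&1-0.1\delta_k\end{bmatrix}x_k+\begin{bmatrix}0\\0.787\end{bmatrix}u_k,\qquad0.1\le\delta_k\le10.$$

The simulations in [1] use $T=3$ and start with $\delta=2$. Since $\binom31$ is odd, $\tau(2,1)\ge4$, and Theorem 1 applies to that window. For an odd continuous controller the obstruction is visible directly: $\det Z_3(-x)=-\det Z_3(x)$, so the determinant vanishes somewhere on every circle about the origin.

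Four samples suffice at $\delta=2$, with an explicit feedback. Put $z_1=[1\ \ 0]x$, $z_2=[1\ \ 0.1]x$, $\lambda=(1+i)/2$ and $\zeta=z_2-\bar\lambda z_1=|\zeta|e^{i\vartheta}$. Consider the homogeneous law

$$0.0787\,u=0.3z_1-0.8z_2+\epsilon|\zeta|\cos3\vartheta,\qquad0<\epsilon\le0.05.\tag{10}$$

*Robust stability.* The closed loop is

$$z_1^+=z_2,\qquad z_2^+=(0.1\delta-0.7)z_1+(1.2-0.1\delta)z_2+\epsilon|\zeta|\cos3\vartheta.$$

Let $V=0.6z_1^2-z_1z_2+z_2^2$, so that $V\ge|\zeta|^2$. For $\epsilon=0$, the form $0.9V-V^+$ has the matrices

$$\begin{bmatrix}0.0639&0.0261\\0.0261&0.0739\end{bmatrix}\ \ (\delta=0.1),\qquad\begin{bmatrix}0.45&-0.36\\-0.36&0.46\end{bmatrix}\ \ (\delta=10).$$

Both are positive definite. By convexity in $\delta$ and the triangle inequality,

$$\sqrt{V^+}\le(\sqrt{0.9}+\epsilon)\sqrt V\le0.999\sqrt V$$

for all admissible $\delta$. The constraint $|u|\le1$ holds on a sufficiently small sublevel set of $V$.

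*Excitation.* At $\delta=2$ we have $\zeta^+=\lambda\zeta+\epsilon|\zeta|\cos3\vartheta$. Each step thus advances $\vartheta$ by $\pi/4$, up to an error of at most $\arcsin(\sqrt2\epsilon)<0.071$.

After invertible row operations and column scalings, $Z_4$ has the columns $(\cos\vartheta_k,\sin\vartheta_k,\cos3\vartheta_k)$. For exact steps of $\pi/4$, its rows are orthogonal with norm $\sqrt2$. Each column is $\sqrt{10}$-Lipschitz in $\vartheta_k$, so the angle errors change the matrix by at most

$$0.071\sqrt{10(1+4+9)}<0.85<\sqrt2$$

in Frobenius norm. Hence (10) is $4$-exciting at $\delta=2$, which is the shortest window possible for an odd continuous controller.

## VII. Conclusions

We studied whether a feedback can supply the excitation that a rolling data window needs, for exact data and controllable plants. Continuous homogeneous feedback can do so from every nonzero state precisely in even dimension, and the obstruction in odd dimension carries over to the optimal inputs of the controller in [1]. Modulating the gain on the level of a robust Lyapunov function works in every dimension and keeps the stability and constraint guarantees.

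Three questions remain open: the exact minimal window outside the cases of Theorem 3, the need for the term $d$, and the effect of noise. The last matters because a margin proportional to the state eventually falls below any fixed noise level.

## References

[1] I. Sanchez, F. Fele and D. Limon, "An adaptive extension to robust data-driven predictive control under parametric uncertainty," arXiv preprint, Nov. 2025.

[2] J. C. Willems, P. Rapisarda, I. Markovsky and B. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, 2005.

[3] C. De Persis and P. Tesi, "Formulas for data-driven control: Stabilization, optimality, and robustness," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[4] H. J. van Waarde, J. Eising, H. L. Trentelman and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, vol. 65, 2020.

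[5] A. Shakouri, H. J. van Waarde and M. K. Camlibel, "A new perspective on Willems' fundamental lemma: Universality of persistently exciting inputs," arXiv:2503.12489.

[6] Y. J. Yang and J. G. Lee, "A note on input signal generators: A relaxation of Willems' fundamental lemma in the SISO case," arXiv:2604.05964.

[7] A. Peregudin and N. T. Dinh, "Minimal experiments for robust stabilization: Information, spectral geometry, and duration," arXiv:2610.02187.

[8] J. Coulson, H. J. van Waarde, J. Lygeros and F. Dörfler, "A quantitative notion of persistency of excitation and the robust fundamental lemma," *IEEE Control Syst. Lett.*, vol. 7, pp. 1243–1248.

[9] H. J. van Waarde, "Beyond persistent excitation: Online experiment design for data-driven modeling and control," *IEEE Control Syst. Lett.*, vol. 6, pp. 319–324; arXiv:2102.11193.

[10] M. Rotulo, C. De Persis and P. Tesi, "Online learning of data-driven controllers for unknown switched linear systems," *Automatica*, vol. 145, 2022.

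[11] T. Söderström, L. Ljung and I. Gustavsson, "Identifiability conditions for linear multivariable systems operating under feedback," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[12] L. Ljung, *System Identification: Theory for the User*, 2nd ed. Prentice Hall, 1999.

[13] G. Battistelli and P. Tesi, "Switching control for parameter identifiability of uncertain systems," arXiv:1504.04123.

[14] M. V. Kothare, V. Balakrishnan and M. Morari, "Robust constrained model predictive control using linear matrix inequalities," *Automatica*, vol. 32, 1996.

[15] H. Hopf, "Ein topologischer Beitrag zur reellen Algebra," *Comment. Math. Helv.*, vol. 13, 1940/41.

[16] J. Adem, S. Gitler and I. M. James, "On axial maps of a certain type," *Bol. Soc. Mat. Mexicana*, vol. 17, 1972.

[17] D. M. Davis, "A strong non-immersion theorem for real projective spaces," *Ann. of Math.*, vol. 120, 1984.

[18] D. Aeyels, "Generic observability of differentiable systems," *SIAM J. Control Optim.*, vol. 19, 1981.

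[19] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, 2002.

[20] Z. Wan and M. V. Kothare, "An efficient off-line formulation of robust model predictive control using linear matrix inequalities," *Automatica*, vol. 39, 2003.

[21] T. Hu and Z. Lin, "Composite quadratic Lyapunov functions for constrained control systems," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[22] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.

[23] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
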